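# Shortest paths with integer breakpoints among one, two, and four tetrahedra

Claude

*Autonomous unpublished manuscript*

We study polygonal paths in three dimensions that may turn only at integer points and must avoid convex obstacles whose integer vertices are given in binary. Deciding whether there is such a path of at most a given length is NP-complete when the only obstacle is a tetrahedron. For one convex obstacle we give a fully polynomial approximation scheme. For two disjoint tetrahedra it is NP-hard to approximate the optimum within a factor $2^{\delta L}$, where $L$ is the bit length of the coordinates and $\delta>0$ is a constant. Among three convex obstacles a path always exists. Among four tetrahedra, which may overlap, deciding existence is NP-complete.

*Keywords:* Shortest path, polyhedral obstacle, lattice point, quadratic congruence

## 1. Introduction

Suppose that a point must travel from $s$ to $t$ among polyhedral obstacles in space, and can turn only at points with integer coordinates. Papadimitriou [11] mentions this restriction after giving his approximation scheme for the unrestricted problem. He conjectures that the restricted problem is NP-hard, but expects it to be free of most difficulties of the original. Further approximation schemes appeared in [3,4], and Canny and Reif [2] proved the unrestricted problem NP-hard, using an unbounded number of obstacles. A magnified copy of their scene presumably settles the conjecture too. Magnification, however, hides the lattice, and says nothing about the cost of the restriction itself. We ask: *how many obstacles does it take for integer breakpoints to make the problem hard?*

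One might expect that no fixed number suffices. In the plane, shortest paths among polygons with integer vertices have integer breakpoints anyway. For a fixed number of tetrahedra, the unrestricted problem is an algebraic problem of fixed size [13], and so takes polynomial time. The restricted problem then has a fixed number of integer unknowns. In fixed dimension, linear [9] and convex semialgebraic [7] integer programs take polynomial time, as does minimizing a quadratic function over the integer points of a polytope [1]. Integrality and precision of breakpoints have been studied for minimum-link paths [5,8], but we know of no earlier treatment of our question.

Throughout, an *obstacle* is a three-dimensional convex polytope with vertices in $\mathbb Z^3$. As in [11], a point is *free* if it lies in the interior of no obstacle. The endpoints $s,t\in\mathbb Z^3$ are free, and $L$ is the number of bits in the largest coordinate of the input. A *lattice path* is a free polygonal path from $s$ to $t$ with all breakpoints in $\mathbb Z^3$. Assuming P $\ne$ NP, we find the exact number of obstacles at which each of three tasks becomes intractable.

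| Task | Easy for | NP-hard for |
|---|---|---|
| Finding a shortest lattice path | no obstacle | one tetrahedron |
| Approximating it | one obstacle (factor $1+\varepsilon$) | two disjoint tetrahedra (factor $2^{\delta L}$) |
| Deciding whether one exists | three obstacles (always yes) | four tetrahedra, overlaps allowed |

All three reductions start from the following problem, proved NP-complete by Manders and Adleman [10].

**QC.** Given positive integers $a,m,c$, is there an integer $\xi$ with $0\le\xi\le c$ and $\xi^2\equiv a \pmod m$?

Discarding trivial cases and using the symmetry $\xi\mapsto m-\xi$, we assume $m\ge100$, $0<a<m$ and $1\le c\le m/2$. In particular, $0$ is not a solution.

It is known that QC amounts to finding a lattice point between two nearby parabolas [6, Example 22]. The difficulty is to produce such a thin curved region from so few flat faces, while the path is free to use the whole lattice. With one tetrahedron, one side of the region comes from an edge and the other from the bound on the length. To arrange this we look at $\mathbb Z^3$ from a direction in which it appears hexagonal, by the method of Sloane, Vaishampayan and Costa [14]. With two tetrahedra we use a slit as a filter, as in [2]. Our slit is placed so that every short lattice segment through it lies on one quadric.

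Section 2 treats the exact problem, and Section 3 gives the positive results. Sections 4 and 5 treat two and four tetrahedra.

## 2. One tetrahedron

Let $\zeta=e^{i\pi/3}$, and let $\Lambda=\mathbb Z+\mathbb Z\zeta$ be the hexagonal lattice. It is a ring containing $i\sqrt3=\zeta-\bar\zeta$, and every complex number is within distance 1 of it.

Our paths will have two breakpoints, displaced from the segment $st$ by $x,y\in\Lambda$. Their excess length will be nearly proportional to
$$E(x,y)=|x|^2+|y-x|^2+|y|^2 .$$
With $u=\zeta x+\bar\zeta y$ and $v=\bar\zeta x+\zeta y$, expansion gives
$$\begin{aligned}u+v&=x+y,& |u|^2+|v|^2&=E(x,y),\\ u-v&=i\sqrt3\,(x-y),\quad& |u|^2-|v|^2&=2\sqrt3\,\mathrm{Im}(\bar xy).\end{aligned}\tag{1}$$

We use a large integer $h$. In this section, the constant implied by $O(\cdot)$ may depend on $m$, but is at most a fixed power of $m$. Every requirement that $h$ be large is therefore met by a fixed power of $m$. Put
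$$\theta=1/h,\qquad k=3h^2,\qquad b=k+\zeta,\qquad g=i\sqrt3\,(mk^2/3)\,b\in\Lambda .$$
Then $k^3\le|g|=O(k^3)$. The numbers $b$ and $1$ form a basis of $\Lambda$, and for real $\xi,\eta$,
$$2\,\mathrm{Re}\big(\bar g(\xi b+\eta)\big)=-mk^2\eta.\tag{2}$$
Next put
$$a'=(1+\theta)a-\theta(c^2+\tfrac14),\qquad \varphi=\frac{k^2a'}{2(1+\theta)|g|^2},\qquad E_0=2|g|^2+k^2(a+\tfrac\theta4),$$
so that $\varphi g=O(1/k)$. One edge of the tetrahedron will closely follow the affine function
$$A(\tau)=g\Big(1+\tfrac\varphi2+\tfrac{i}{\sqrt3}(3-2\tau)\big(1+\theta+\tfrac\varphi2\big)\Big).$$
The side on which the path passes this edge is measured by
$$S(x,y)=2\sqrt3\;\mathrm{Im}\Big(\overline{(x-A(1))}\,(y-A(2))\Big).$$

**Lemma 1.** (a) *If QC has a solution, there are $x,y\in\Lambda$, both equal to $g+O(k)$, with $E\le E_0-2$ and $S\ge2$.*

(b) *If $x,y\in\mathbb C$ satisfy $E\le E_0+2$ and $S\ge-2$, then both equal $g+O(k)$. If also $x,y\in\Lambda$, then QC has a solution.*

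**Proof.** We have $\zeta A(1)+\bar\zeta A(2)=-\theta g$ and $\bar\zeta A(1)+\zeta A(2)=(2+\theta+\varphi)g$. Hence (1) gives
$$S=|u+\theta g|^2-|v-(2+\theta+\varphi)g|^2.$$
Write $u=g+u'$ and $v=g+v'$. Let $z=u'+v'=x+y-2g$ and $\ell=2\,\mathrm{Re}(\bar gz)$. Then
$$\begin{aligned}E&=2|g|^2+\ell+|u'|^2+|v'|^2,\\ S&=(1+\theta)\ell+|u'|^2-|v'-\varphi g|^2-k^2a'.\end{aligned}\tag{3}$$

(a) Let $\xi^2=a+m\eta$ with $1\le\xi\le c$, and take $z=\xi b+\eta$. Choose $x'\in\Lambda$ within distance 1 of $\zeta z/(i\sqrt3)$, and put $x=g+x'$, $y=g+z-x'$. Then $v'=\zeta z-i\sqrt3x'=O(1)$, so $|u'|^2=k^2\xi^2+O(k)$. By (2), $\ell=k^2(a-\xi^2)$. Thus
$$E=E_0-\theta k^2/4+O(k),\qquad S=\theta k^2(c^2+\tfrac14-\xi^2)+O(k).$$
Since $\theta k^2=3hk$, both inequalities hold for large $h$.

(b) By (3),
$$\ell+|u'|^2+|v'|^2\le k^2(a+\tfrac\theta4)+2,\qquad (1+\theta)\ell+|u'|^2\ge k^2a'-2.\tag{4}$$
Subtracting the second inequality from $1+\theta$ times the first, we get
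$$\theta|u'|^2+(1+\theta)|v'|^2\le\theta k^2(c^2+1).$$
So $|u'|\le k(c+\frac12)$ and $v'=O(k\sqrt\theta)$, and the first claim follows from (1). Returning to (4), we find $\ell=O(k^2)$, and then
$$\ell+|u'|^2=k^2a+O(\theta k^2).\tag{5}$$

If $x,y\in\Lambda$, write $z=\xi b+\eta$ with integers $\xi,\eta$. By (2), $\eta=O(1)$. Consequently $|\xi|=|u'|/k+O(\sqrt\theta)$, so $|\xi|\le c$. Dividing (5) by $k^2$ shows that the integer $\xi^2-m\eta-a$ is $O(\sqrt\theta)$, and therefore zero. □

We now pass to space. Let $d,e_1,e_2$ be a basis of $\mathbb Z^3$, to be chosen later. For real $\tau,w_1,w_2$ and $w=w_1+w_2\zeta$, write
$$[\tau,w]=\tau d+w_1e_1+w_2e_2 .$$
This is a lattice point exactly when $\tau\in\mathbb Z$ and $w\in\Lambda$. Let $s=[0,0]$ and $t=[3,0]$, and let $P(x,y)$ be the path $s,[1,x],[2,y],t$.

The tetrahedron needs integer vertices, so we must round $A$. Let $T=k^4$, and choose $w_-\in\Lambda$ within distance 1 of $A(-T)$. Let $A_1$ be the affine function with $A_1(-T)=w_-$ and $A_1(0)=A(0)$. Choose $w_+\in\Lambda$ within distance 1 of $A_1(T^2)$. Let $\tilde A$ be the affine function with $\tilde A(-T)=w_-$ and $\tilde A(T^2)=w_+$. For $0\le\tau\le3$,
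$$|\tilde A-A|\le|\tilde A-A_1|+|A_1-A|\le 2/T+3/T.$$
Our obstacle $K$ has the vertices
$$[-T,w_-],\qquad[T^2,w_+],\qquad[0,-19g],\qquad[0,(-19+2i\sqrt3)g].$$

**Lemma 2.** *Suppose $E(x,y)\le E_0+2$. If $P(x,y)$ is free, then $S\ge-2$. If $S\ge2$ and $x,y$ both equal $g+O(k)$, then $P(x,y)$ is free.*

**Proof.** Project by the affine map $\psi[\tau,w]=(w-\tilde A(\tau))/g$. The first two vertices of $K$ go to $0$, and the others to points $c_\pm=-20\pm i\sqrt3+O(\theta)$. The section of $K$ at a level $\tau\in[0,3]$ goes to the triangle $0c_+c_-$ scaled by $1-\tau/T^2$. The vertices of $P(x,y)$ go to
$$\begin{aligned}\psi(s)&=-1-i\sqrt3+O(\theta),& p&=x/g-1-i/\sqrt3+O(\theta),\\ \psi(t)&=-1+i\sqrt3+O(\theta),\quad& q&=y/g-1+i/\sqrt3+O(\theta).\end{aligned}$$
Since $|x/g|^2+|y/g|^2\le2+O(\theta)$, the projected path stays within distance 5 of $0$. So $P(x,y)$ is free exactly when its projection misses the open cone $W$ spanned by $c_+$ and $c_-$. This cone contains the negative real axis, and contains neither $\psi(s)$ nor $\psi(t)$. Also,
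$$2\sqrt3\,|g|^2\,\mathrm{Im}(\bar pq)=S+O(|g|/T)=S+O(1/k).$$

Suppose that the path is free and $S<-2$, so that $\mathrm{Im}(\bar pq)<0$. Take arguments in $(-\pi,\pi)$. The arguments of the two ends of a segment that misses the negative real axis differ by at most $\pi$. Applied to the three links, this gives
$$-\pi/3-O(\theta)\le\arg q<\arg p\le\pi/3+O(\theta).$$
In particular $p$ and $q$ have positive real parts, so $x/g$ and $y/g$ have real parts at least $1-O(\theta)$. The bound on $|x/g|^2+|y/g|^2$ then forces $x/g=1+O(\sqrt\theta)$. But now $\arg p=-\pi/2+O(\sqrt\theta)$, a contradiction.

For the second claim, we have $p=-i/\sqrt3+O(\theta)$, $q=i/\sqrt3+O(\theta)$ and $\mathrm{Im}(\bar pq)>0$. The points $z$ of the first and last projected links satisfy $\mathrm{Re}\,z\ge-2$ and $|\mathrm{Im}\,z|\ge\frac12$, so they miss $W$. The real-linear function $z\mapsto\mathrm{Im}(\bar z(q-p))$ equals $\mathrm{Im}(\bar pq)$ on the middle link and is negative at $c_\pm$. Hence that link misses $W$ too. □

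Fix $h$ as a power of $m$ for which both lemmas hold and the errors $O(k)$ in Lemma 1 are less than $|g|/10$. It remains to choose the basis. Let $H$ be a much larger fixed power of $m$, let $H'=\lfloor\sqrt3H\rfloor$, and take
$$d=(-2H,\;2HH'-H,\;1),\qquad e_1=(0,1,0),\qquad e_2=(-1,H',0).$$
Put $D=|d|$, which is about $2\sqrt3H^2$, and $\mu=2H^2/D^3$. Let $B$ be a rational number within $\mu$ of $3D+\mu E_0$.

**Lemma 3.** *If $E(x,y)\le E_0-2$, then $P(x,y)$ has length at most $B$. Conversely, every lattice path of length at most $B$ traces some $P(x,y)$ with $E(x,y)\le E_0+2$, where $x,y\in\Lambda$, or $x=2y$, or $y=2x$.*

**Proof.** As $h$ has been fixed, in this proof $E_0=O(1)$. We have $e_1\times d=(1,0,2H)$ and $e_2\times d=(H',1,H)$. Both have squared length $4H^2+O(H)$, and their inner product is $2H^2+O(H)$.

Let a vector $[\tau,w]$ have length $\rho$ and component $\lambda=\tau D+O(H|w|)$ in the direction of $d$. Since $|w|^2=w_1^2+w_1w_2+w_2^2$,
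$$\rho^2-\lambda^2=\big|[\tau,w]\times d\big|^2/D^2=2\mu D|w|^2\big(1+O(1/H)\big).\tag{6}$$
Call $\rho-\lambda\ge0$ the *excess* of the vector. The length of a path from $s$ to $t$ is $3D$ plus the excesses of its links. If $\tau=1$ and $w=O(1)$, then $\rho+\lambda=2D+O(H)$, so the excess is $\mu(|w|^2+O(1/H))$. For $x,y=O(1)$, the length of $P(x,y)$ is therefore
$$3D+\mu\big(E(x,y)+O(1/H)\big).\tag{7}$$
This proves the first claim.

Now let $[\tau,w]\neq0$ be the vector of a link in a lattice path of length at most $B$. Its excess is at most $\mu(E_0+1)<1$, and $\rho\le4D$. By (6), $|w|^2=O(\rho/D)$, so $w=O(1)$. If $\tau<0$, the excess is at least $D/2$, which is impossible. If $\tau=0$, then $\rho=O(H)$ and $|w|^2=O(1/H)$, so $w=0$, which is also impossible.

Thus $\tau\ge1$ on every link, and the path is some $P(x,y)$ with $x,y=O(1)$. If it has no breakpoint at level 2 then $x=2y$, and if it has none at level 1 then $y=2x$. Finally, (7) gives $E\le E_0+2$. □

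**Lemma 4.** *If the obstacles have $f_1,\dots,f_r$ faces, every lattice path can be shortcut to one with at most $2f_1\cdots f_r$ vertices.*

**Proof.** Choose the closed outer half-space of one face of each obstacle, and intersect these half-spaces. The free space is the union of the $f_1\cdots f_r$ convex sets so obtained. While two nonconsecutive vertices lie in one such set, join them directly. □

**Theorem 1.** *Given one tetrahedron with integer vertices, points $s,t$, and a rational $B$, it is NP-complete to decide whether there is a lattice path of length at most $B$.*

**Proof.** All numbers in the construction have $O(\log m)$ bits, with an absolute constant, and can be computed in polynomial time. If QC has a solution, Lemmas 1(a), 2 and 3 give a lattice path of length at most $B$.

Conversely, such a path is some $P(x,y)$ with $E\le E_0+2$ and $S\ge-2$, by Lemmas 3 and 2. By Lemma 1(b), both $x$ and $y$ are within $|g|/10$ of $g$. This excludes $x=2y$ and $y=2x$. So $x,y\in\Lambda$, and QC has a solution.

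By Lemma 4, a certificate needs at most seven links. Its length is an algebraic number of degree at most $2^7$, and can be compared with $B$ in polynomial time. □

## 3. Existence and approximation

The cube $C=[-2^L,2^L]^3$ contains the scene. A lattice point not in its interior sees one of its corners, and the corners are joined by free edges. Any two such points can therefore be joined.

**Lemma 5.** *Among at most three obstacles there is a lattice path of length $2^{O(L)}$, and it can be found in polynomial time.*

**Proof.** For each obstacle choose a face whose closed outer half-space contains $s$. Let $\nu_1,\nu_2,\nu_3$ be integer outer normals of these faces, with $O(L)$ bits. Choose a nonzero integer vector $d$ with $O(L)$ bits, orthogonal to $\nu_1$ and $\nu_2$, and with $\nu_3\cdot d\ge0$. The segment from $s$ to $s+2^{L+1}d$ is free, and ends outside the interior of $C$. Do the same for $t$, and join the two ends. □

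**Lemma 6.** *Suppose there is one obstacle $K$, and let $\lambda$ be a positive integer. A lattice path with $r$ breakpoints can be replaced by one whose breakpoints lie in $\lambda\mathbb Z^3$ and which is longer by at most $12r\lambda$.*

**Proof.** For a unit vector $\nu$, let $F(\nu)$ be the set of points $y$ such that $\nu\cdot(y-z)>0$ for all $z$ interior to $K$. This is a free half-space. By the separation theorem, each link lies in some $F(\nu)$.

Let $y$ be a breakpoint whose links lie in $F(\nu)$ and $F(\nu')$. Adding the two inequalities shows that $\nu+\nu'\ne0$, and that $y\in F(\nu'')$ for the unit vector $\nu''$ along $\nu+\nu'$. Note that $\nu\cdot\nu''=\nu'\cdot\nu''\ge0$.

Let $y_1$ and $y_2$ be points of $\lambda\mathbb Z^3$ nearest to $y+\lambda(\nu+\nu'')$ and $y+\lambda(\nu''+\nu')$. Rounding moves a point by less than $\lambda$. Hence $y_1\in F(\nu)\cap F(\nu'')$ and $y_2\in F(\nu'')\cap F(\nu')$, and both are within $3\lambda$ of $y$.

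Replace every breakpoint $y$ by its pair $y_1,y_2$. Each new link lies in a free half-space, and each replacement adds at most $12\lambda$ to the length. □

**Theorem 2.** *For one convex obstacle, the shortest lattice path problem has a fully polynomial approximation scheme.*

**Proof.** Let $0<\varepsilon\le1$, let $r$ be twice the number of faces, and let $\ell$ be the optimal length. For each $\lambda=1,2,4,\dots$, up to the bound of Lemma 5, form the visibility graph on $s$, $t$, and the points of $\lambda\mathbb Z^3$ within distance $48r\lambda/\varepsilon$ of $s$. There are $O(L)$ graphs, each with $O((r/\varepsilon)^3)$ nodes.

If $\ell\le12r/\varepsilon$, the first graph contains an optimal path. Otherwise some $\lambda$ satisfies $\varepsilon\ell/(24r)<\lambda\le\varepsilon\ell/(12r)$. Lemmas 4 and 6 then give a path of length at most $(1+\varepsilon)\ell<48r\lambda/\varepsilon$, which lies in the graph for this $\lambda$.

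Run Dijkstra's algorithm on all the graphs, with edge lengths rounded up by a factor of at most $1+\varepsilon$. The best path found has length at most $(1+\varepsilon)^2\ell$, and it remains to rescale $\varepsilon$. □

## 4. Two tetrahedra

From now on $x,y,z$ are the ordinary coordinates of space. Put
$$Y=my+a,\qquad Z=x+mz.$$
A lattice point on the quadric $Y=xZ$ satisfies $x^2\equiv a\pmod m$. We shall place a slit very near the line $Z=1/M$, $Y=x/M$ of this quadric, where $M$ is large. The parameters are
$$\kappa=m^3,\quad R=m^5,\quad M=32mR^2,\quad N=M^4-a,\quad Q=mM^2N,\quad\sigma=m/Q.$$

We describe the obstacles in the affine coordinates $\langle\tau,\alpha,\beta\rangle$ given by
$$\tau=(x+MN)/Q,\qquad\alpha=Z-m\tau,\qquad\beta=Y-x/M.$$
If $\tau\in\mathbb Z$ and $\alpha,\beta\in m\mathbb Z$, then $\langle\tau,\alpha,\beta\rangle$ is a lattice point. Indeed, $x=Q\tau-MN$ and $Z$ are then multiples of $m$, while $Y=\beta+mMN\tau-N\equiv a\pmod m$. Since $m\tau=1/M+\sigma x$, we also have the identity
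$$Y-xZ=\beta-x\alpha-\sigma x^2.\tag{8}$$

The *box* is the set where $|x|,|Y|,|Z|\le R$. In the box,
$$1/(2M)\le m\tau\le2/M,\qquad|\beta|\le2R,\qquad\sigma x^2\le M^{-3}.\tag{9}$$
In particular, no lattice point of the box has $\alpha=0$.

The width of the slit is an affine function $\gamma$ of $x$, or equivalently of $\tau$. We shall use two such functions, both with the following properties:

1. $|\gamma|\le M^{-3}$ in the box, and $|\gamma|\le M$ at $\tau=0$.
2. $\gamma\ge\sigma c^2$ for $1\le x\le c$.
3. $\gamma$ takes values $\gamma_-,\gamma_+\in m\mathbb Z$ at integers $\tau_-\le0$ and $\tau_+\ge1$.

Define two tetrahedra with integer vertices:
$$\begin{aligned}K^-&:\quad\langle0,0,0\rangle,\ \langle1,0,0\rangle,\ \langle0,\pm M,-\kappa M\rangle,\\ K^+&:\quad\langle\tau_-,0,\gamma_-\rangle,\ \langle\tau_+,0,\gamma_+\rangle,\ \langle0,\pm M,\kappa M\rangle.\end{aligned}$$

The interior of $K^-$ is given by $\beta<-\kappa|\alpha|$ and $0<\tau<1+\beta/(\kappa M)$. The tetrahedron $K^+$ lies in the wedge $\beta-\gamma\ge\kappa'|\alpha|$, where $\kappa'=\kappa-\gamma|_{\tau=0}/M$ is within 1 of $\kappa$. It contains the part of this wedge where $0\le\tau\le1-(\beta-\gamma)/(\kappa'M)$. By (9), all these conditions on $\tau$ hold strictly in the box. So a point of the box avoids the interiors of $K^-$ and $K^+$ exactly when
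$$-\kappa|\alpha|\le\beta\le\gamma+\kappa'|\alpha|.\tag{10}$$

We take $s=(0,0,-1)$ and $t=(1,0,0)$. Both satisfy (10), and $\alpha(s)<0<\alpha(t)$.

**Lemma 7.** *Let $\xi^2=a+m\eta$ with integers $\xi,\eta$ and $1\le\xi\le c$. Then*
$$s,\quad(\xi,\eta-\xi,-1),\quad(\xi,\eta,0),\quad t$$
*is a lattice path among $K^-$ and $K^+$. It lies in the box and has length at most $3m$.*

**Proof.** Since $\xi\le m/2$ and $0\le\eta\le m/4$, each link has length at most $m$ and lies in the box. On the first and last links, $|Z|\ge1$. There $|\alpha|\ge\frac12$ and $|\beta|\le m^2$, so (10) holds. On the middle link, $x=\xi$ and $Y=xZ$. By (8), $\beta=\xi\alpha+\sigma\xi^2$, and (10) follows from property 2. □

**Lemma 8.** *Let $pq$ be a free segment between lattice points of the box, with $\alpha(p)<0<\alpha(q)$. Then $x$ has a constant integer value $\xi$ on $pq$. Moreover $\xi^2\equiv a\pmod m$, and $\sigma\xi^2\le\gamma$ at $x=\xi$.*

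**Proof.** By (9), $Z(p)\le0<Z(q)$. So $\Delta=Z(q)-Z(p)$ is an integer between 1 and $2R$. Along the segment, $\Delta\cdot x$ and $\Delta\cdot Y$ are affine functions of $Z$, with integer coefficients of absolute value at most $2R^2$. Hence
$$\Delta\cdot(Y-xZ)=c_0+c_1Z+c_2Z^2$$
with integers $|c_j|\le4R^2$, where $c_2=x(p)-x(q)$.

Consider the point of the segment where $\alpha=0$. There $1/(2M)\le Z\le2/M$, and (10) gives $0\le\beta\le\gamma\le M^{-3}$. By (8) and (9), the polynomial has absolute value at most $2R/M^3$ at this point.

Suppose some coefficient is nonzero, and let $c_j$ be the first. Then the absolute value is at least
$$Z^j(1-8R^2Z)\ge Z^2/2\ge1/(8M^2)>2R/M^3,$$
a contradiction.

Thus $x$ has a constant value $\xi$, and $Y=\xi Z$ on the whole segment. At $p$ this gives $a\equiv\xi^2\pmod m$. Where $\alpha=0$, it gives $\sigma\xi^2=\beta\le\gamma$. □

**Theorem 3.** *There is a constant $\delta>0$ such that it is NP-hard to approximate the shortest lattice path among two disjoint tetrahedra with integer vertices within a factor $2^{\delta L}$.*

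**Proof.** Let $J=\lfloor Q/c^2\rfloor$ and $\gamma=m(\tau+1)/J$, with $\tau_-=-1$ and $\tau_+=J-1$. In the box $\gamma/\sigma=(1+\tau)Q/J$, so
$$c^2\le\gamma/\sigma\le c^2(1+1/M)(1+1/J)<c^2+1.$$
Properties 1–3 follow. The tetrahedron $K^-$ lies in $\{\beta\le0,\ \tau\ge0\}$, and the only point of $K^+$ with $\beta\le0$ is $\langle-1,0,0\rangle$. So the closed tetrahedra are disjoint.

If QC has a solution, the optimum is at most $3m$ by Lemma 7. Conversely, a lattice path that stays in the box has a link as in Lemma 8. That link gives $\xi^2\equiv a\pmod m$ with $\xi^2<c^2+1$, so $|\xi|$ solves QC.

If QC has no solution, every lattice path must therefore leave the box. The box contains the cube $|x|,|y|,|z|\le R/(2m)$, so the optimum exceeds $m^4/2-1>4m^3$.

An approximation within a factor $m^2$ would thus decide QC. All coordinates are bounded by a fixed power of $m$, so $2^{\delta L}\le m^2$ for a suitable $\delta$. □

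By Lemma 5, this is best possible up to the value of $\delta$, unless P = NP.

## 5. Four tetrahedra

To make existence hard, we must cut off the long detours. We let the slit taper until it closes, and add two walls. The walls are placed so that every free segment that starts at a lattice point on the side of $s$ and passes through the slit is stopped inside the box.

Let $J=MN+1$ and
$$\gamma=m(c+1-x)/J=m(c+J-Q\tau)/J.$$
In the box $|\gamma|\le1/N$, and at $\tau=0$ we have $0<\gamma\le2m$. This gives property 1, and property 2 holds because $Q\ge c^2J$. Every prime factor of $Q$ divides $MN$, so the congruence $Q\tau\equiv c\pmod J$ has a solution $\tau_-\in(-J,0]$. Property 3 holds with $\tau_+=\tau_-+J$. The tetrahedra $K^-$ and $K^+$ now overlap.

The walls are given by
$$\begin{aligned}F&=7mz-x+1=8mz-Z+1=7Z-8x+1,\\ G&=5mz+x+6m=4mz+Z+6m.\end{aligned}$$
The third obstacle is the tetrahedron
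$$F\ge0,\qquad y\ge-M,\qquad z\ge-M,\qquad F+y+z\le M.$$
The fourth is defined in the same way with $-G$ in place of $F$. Their vertices are integral, because $x$ has coefficient $\pm1$ in $F$ and $G$. Their last three inequalities hold strictly in the box. So a point of the box is free exactly when (10) holds, $F\le0$, and $G\ge0$.

**Lemma 9.** *Among these four tetrahedra, a lattice path exists if and only if QC has a solution.*

**Proof.** The points $s,t$ and the breakpoints in Lemma 7 satisfy $F\le0\le G$. This proves one direction.

For the other, consider a free point of the box with $\alpha\le0$, so that $Z<1$. From $F\le0$ we get $z<0$, and from $G\ge0$ we get $z>-2$. From $2G-F=3Z+12m-1\ge0$ we get $Z>-4m$. Together with (10), these bounds give
$$|x|,\,|Y|,\,|Z|\le5m^4.\tag{11}$$

Call such a point *caged* if it is a lattice point. A caged point has $z=-1$ and $Z\le0$. With $G\ge0$, this gives $|x|\le m$, and so
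$$-8m\le F\le-6m+1.\tag{12}$$

Now $s$ is caged and $t$ is not. So a lattice path has a link $pq$ with $p$ caged and $q$ not. Let $pp'$ be the part of this link in the box. If $\alpha(p')\le0$, then $p'$ is interior to the box by (11). Hence $p'=q$, and $q$ would be caged. Therefore $\alpha(p')>0$, and $pp'$ contains a point $r$ with $\alpha(r)=0$.

At $r$, (10) gives $\gamma\ge0$, so $x(r)\le c+1\le m/2+1$. Since $Z(r)>0$, we get $F(r)\ge-4m-7$. By (12),
$$F(r)-F(p)\ge2m-8\ge m,\qquad F(p')-F(p)\le8m.$$
Hence $p'=p+\lambda(r-p)$ with $1\le\lambda\le8$. Applying (11) to $p$ and $r$, we see that $|x|,|Y|,|Z|\le75m^4<R$ at $p'$. So $p'=q$, and Lemma 8 applies.

It gives $\xi=x(r)$ with $\xi^2\equiv a\pmod m$ and $\sigma\xi^2\le\gamma$. From $F(r)\le0$ we get $\xi>0$. Then $\gamma>0$ at $x=\xi$, which means $\xi\le c$. □

**Theorem 4.** *It is NP-complete to decide whether there is a lattice path among four, possibly overlapping, tetrahedra with integer vertices.*

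**Proof.** The construction takes polynomial time, so Lemma 9 gives hardness. If some lattice path stays in the cube $C$, Lemma 4 supplies a short certificate.

Otherwise, let $pq$ be the first link of a lattice path that leaves $C$. The points hidden from $p$ by an obstacle $K$ form the interior of the polyhedron $K+\mathrm{cone}(K-p)$, whose facets have integer equations with $O(L)$ bits. So $q$ satisfies one reversed facet inequality for each of these polyhedra, and one for $C$. Every solution of these five inequalities is visible from $p$ and lies outside the interior of $C$.

A system of linear inequalities with an integer solution has one of polynomial size [12, Section 17.1]. Replace $q$ by such a solution, do the same from the side of $t$, and join the two new points around $C$. Lemma 4 turns the result into a certificate of polynomial size. □

## 6. Discussion

Integer breakpoints remove the algebraic numbers that make the unrestricted problem awkward, but they bring in Diophantine equations. In two respects the exchange makes the problem harder. Hardness appears in scenes of fixed combinatorial size, and the approximation scheme of [11] has no counterpart beyond one convex obstacle, unless P = NP.

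Our reductions use exponentially large coordinates. This agrees with the expectation in [11] that the problem is not strongly NP-hard: the lattice paths of length at most $B$ all lie in a graph with $O(B^3)$ nodes.

The short paths in Theorem 1 have two breakpoints, and one would not be enough unless P = NP. For a fixed number of tetrahedra, the points visible from both $s$ and $t$ form a union of a bounded number of rational polyhedra, as in the proof of Theorem 4. The length bound confines a single breakpoint to an ellipsoid. Finding a lattice point in the intersection of a polyhedron and an ellipsoid takes polynomial time in fixed dimension [7].

The obstacles in Theorem 3 are disjoint, but the proof of Theorem 4 relies on overlaps to close the cage. We leave open how many pairwise disjoint convex obstacles are needed to make existence hard. By Lemma 5, at least four are required.

## References

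[1] C. Ari and R. Hildebrand, Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization, arXiv:2609.17889, 2026.

[2] J. Canny and J.H. Reif, New lower bound techniques for robot motion planning problems, Proc. 28th FOCS (1987) 49–60.

[3] J. Choi, J. Sellen and C.K. Yap, Approximate Euclidean shortest path in 3-space, Proc. 10th Symp. on Computational Geometry (1994) 41–48.

[4] K.L. Clarkson, Approximation algorithms for shortest path motion planning, Proc. 19th STOC (1987) 56–65.

[5] W. Ding, On computing integral minimum link paths in simple polygons, European Workshop on Computational Geometry, 2008.

[6] R. Hildebrand and A. Göß, Complexity of integer programming in reverse convex sets via boundary hyperplane cover, arXiv:2409.05308.

[7] L. Khachiyan and L. Porkolab, Integer optimization on convex semialgebraic sets, Discrete Comput. Geom. 23 (2000) 207–224.

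[8] I. Kostitsyna, M. Löffler, V. Polishchuk and F. Staals, On the complexity of minimum-link path problems, Proc. 32nd Symp. on Computational Geometry (2016); arXiv:1603.06972.

[9] H.W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983) 538–548.

[10] K.L. Manders and L. Adleman, NP-complete decision problems for binary quadratics, J. Comput. System Sci. 16 (1978) 168–184.

[11] C.H. Papadimitriou, An algorithm for shortest-path motion in three dimensions, Inform. Process. Lett. 20 (1985) 259–263.

[12] A. Schrijver, Theory of Linear and Integer Programming (Wiley, Chichester, 1986).

[13] M. Sharir and A. Schorr, On shortest paths in polyhedral spaces, SIAM J. Comput. 15 (1986) 193–215.

[14] N.J.A. Sloane, V.A. Vaishampayan and S.I.R. Costa, A note on projecting the cubic lattice, arXiv:1004.3072, 2010.
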